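# Worst-case efficiency of the Kalman–Bucy filter in linear systems with fractional Brownian noises

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much accuracy can be lost by running the ordinary Kalman–Bucy filter on a time-invariant linear system, started from a known state, whose noises are independent fractional Brownian motions with a common Hurst parameter $H\in(0,1)$. We show that its efficiency relative to the exact optimal filter is at least $\sin^2\pi H$, in every dimension and at every time, and that this constant is best possible. For stabilizable and detectable systems with an $n$-dimensional signal, the worst steady-state efficiency is $\sin\pi H$ when $n=1$. It is equivalent to $n^{-1}\sin\pi H$ as $H$ tends to $0$ or $1$, and it equals $\sin^2\pi H+(1+o(1))\cos^2\pi H\,(\log n/n)^2$ as $n\to\infty$. For these systems we also obtain the asymptotic error covariances of both filters in closed form.

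*MSC:* Primary 60G35, 60G22. Secondary 93E11, 41A20

*Keywords:* fractional Brownian motion, Kalman–Bucy filter, misspecified noise, relative efficiency, sums of exponentials

## 1 Introduction

For linear systems driven by fractional Brownian motions (fBm's), the optimal filter is governed by Volterra type equations (see, *e.g.*, Kleptsyna and Le Breton (2001) for general multidimensional Gaussian models). To our knowledge, its steady-state error has been computed only for scalar systems. Kleptsyna and Le Breton (2002) did so for a common Hurst parameter $H>\frac12$, and Afterman *et al.* (2022) for arbitrary Hurst parameters; see also the survey of Chigansky and Kleptsyna (2024). Here we are concerned with the price of ignoring the fractional nature of the noises altogether.

We consider a signal $X$ in $\mathbb R^n$ and a vector observation $Y$ given by

$$
\begin{cases} dX_t=AX_t\,dt+B\,dV^H_t, & X_0=0,\\ dY_t=CX_t\,dt+dW^H_t, & Y_0=0.\end{cases}\tag{1.1}
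$$

The matrices $A,B,C$ are real and constant. The components of $U=(V^H,W^H)$, finite in number, are independent normalized fBm's with the same Hurst parameter $H\in(0,1)$. Let $\gamma(t)$ be the error covariance matrix of the exact optimal filter $\mathbf E(X_t\mid Y_u,\,u\le t)$. Let $\widetilde\gamma(t)$ be that of the Kalman–Bucy filter, designed as if $H=\frac12$:

$$
\begin{aligned} d\widetilde\pi_t&=A\widetilde\pi_t\,dt+P_tC'(dY_t-C\widetilde\pi_t\,dt), &\widetilde\pi_0&=0,\\ \dot P_t&=AP_t+P_tA'+BB'-P_tC'CP_t, &P_0&=0.\end{aligned}\tag{1.2}
$$

We call the system *regular* if $(A,B)$ is stabilizable and $(A,C)$ is detectable. We shall see that $\gamma(t)$ and $\widetilde\gamma(t)$ then have limits $\gamma_H$ and $\widetilde\gamma_H$ as $t\to\infty$.

For the scalar system with $B=1$ and $H>\frac12$, Kleptsyna, Le Breton and Viot (2004, Remark 3.1(c)) found, with $P=\lim P_t$,

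$$
\frac{\gamma_H}{\widetilde\gamma_H}=\frac{1+C^2P^2\sin\pi H}{1+C^2P^2}.\tag{1.3}
$$

This ratio exceeds $\sin \pi H$ whatever the coefficients. Does a guarantee of this kind survive in higher dimension, and how does it depend on $n$? We define the *worst-case efficiency* $e_n(H)$ as the largest constant such that $\gamma_H\ge e_n(H)\,\widetilde\gamma_H$, in the sense of quadratic forms, for all regular systems with an $n$-dimensional signal.

For $H\neq\frac12$ the scalar bound already fails when $n=2$. However, $\gamma(t)\ge\sin^2(\pi H)\,\widetilde\gamma(t)$ for every system (1.1) and every $t$. Thus for $H=\frac34$ the Kalman–Bucy error variance is never more than twice the optimal one. Moreover $e_n(H)$ is of order $\max\{\sin^2\pi H,\ n^{-1}\sin\pi H\}$, uniformly in $n$ and $H$, and

$$
e_n(H)=\sin^2\pi H+(1+o(1))\cos^2\pi H\,\Big(\frac{\log (n\sin\pi H)}{n}\Big)^2\quad\text{as } n\sin\pi H\to\infty .\tag{1.4}
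$$

The closest questions we know in statistics compare least squares with best linear unbiased estimation under long memory (Samarov and Taqqu (1988), Yajima (1991)). Our dimension-free bound adapts an argument of Helson and Szegő (1960), and it is close to the inequalities of Kato (1961) for fractional powers. The number $1/\sin\pi H$ is known as the norm of the Riesz projection in $L^2(|\omega|^{1-2H}d\omega)$ (see Gohberg and Krupnik (1992)). The lower bound in (1.4) uses the logarithmic integral of Newman (1964). The upper bound uses geometrically spaced exponentials, a standard device (see, *e.g.*, McLean (2016)).

In Section 2 we compute $\gamma_H$ and $\widetilde\gamma_H$ and introduce a deterministic extremal problem for sums of exponentials. The main results are stated and proved in Section 3. They rely on the analysis of that problem, which is postponed to Section 4.

## 2 Preliminaries

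Throughout, a prime denotes transposition, $c$ is a positive constant which may change from line to line, and

$$
\beta=\tfrac12-H,\qquad \sigma=\sin\pi H=\cos\pi\beta,\qquad \rho=\cos\pi H,\qquad \kappa=\Gamma(2H+1)\,\sigma .
$$

**Fractional derivatives.** The Laplace transform $k\mapsto\hat k$ identifies $L^2(\mathbb R_+)$ with the Hardy space $\mathbb H^2$ of the right half-plane. We write $\|\cdot\|$ for $L^2$ norms, using the measure $d\omega/2\pi$ on the imaginary axis.

If $k$ is integrable and of bounded variation on $\mathbb R_+$, then $|\hat k(s)|\le c/(1+|s|)$ for $\operatorname{Re}s\ge0$. Since $|\beta|<\frac12$, the function $s^\beta\hat k(s)$ is the transform of some $D^\beta k\in L^2(\mathbb R_+)$. The operator $D^\beta$ is causal: if $k=0$ on $[0,t]$, then so is $D^\beta k$.

The images under $D^\beta$ of compactly supported step functions are dense in $L^2(\mathbb R_+)$. Indeed, they form a shift-invariant space which, on the transform side, contains the outer function $s^{\beta-1}(1-e^{-s})$, so the Beurling–Lax theorem applies.

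For $k$ of bounded variation and supported in $[0,t]$, the spectral representation of fBm (see Pipiras and Taqqu (2000)) gives

$$
\mathbf E\Big(\int_0^tk(t-u)'dU_u\Big)^2=\kappa\,\|D^\beta k\|^2 .\tag{2.1}
$$

**Filtering errors.** Fix $\ell\in\mathbb R^n$. Given $\phi$ of bounded variation on $[0,t]$, define

$$
k=\begin{pmatrix}B'z\\-\phi\end{pmatrix}\mathbf 1_{[0,t]},\qquad \dot z=A'z-C'\phi,\quad z(0)=\ell .\tag{2.2}
$$

Differentiating $z(t-u)'X_u$ in $u$ shows that

$$
\ell'X_t-\int_0^t\phi(t-u)'dY_u=\int_0^tk(t-u)'dU_u .
$$

We call $k$ the *error kernel* of this filter. Since $(X,Y)$ is Gaussian,

$$
\ell'\gamma(t)\ell=\kappa\inf_\phi\|D^\beta k\|^2 .\tag{2.3}
$$

The filter $\ell'\widetilde\pi_t$ corresponds to a smooth $\phi$. Being optimal for $H=\frac12$, its error kernel minimizes $\|k\|$ among the kernels (2.2).

**Asymptotic covariances.** Let $F$ be a real matrix with spectrum in the open right half-plane, and let $Q$ solve $F'Q+QF=C'C$. Using principal powers of $F$, we set for $x\in\mathbb R^n$

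$$
r_a(\tau)=Ce^{-F\tau}F^ax,\qquad r=r_0 .\tag{2.4}
$$

We have

$$
(F'-s)^{-1}C'C(F+s)^{-1}=(F'-s)^{-1}Q+Q(F+s)^{-1},\qquad \frac1\pi\int_0^\infty\omega^{2\beta}F(F^2+\omega^2)^{-1}d\omega=\frac{F^{2\beta}}{2\sigma}.
$$

Integrating the first identity against $|\omega|^{2\beta}$ along $s=i\omega$, we get

$$
\|D^\beta r\|^2=\sigma^{-1}x'QF^{2\beta}x=\sigma^{-1}\langle r,r_{2\beta}\rangle .\tag{2.5}
$$

For a regular system it is classical (see Kwakernaak and Sivan (1972)) that $P_t\to P$. The limit is the unique symmetric solution of the algebraic Riccati equation for which $F=PC'C-A$ has its spectrum in the open right half-plane. With $G=(B,\,-PC')$, that equation reads

$$
FP+PF'=GG' .\tag{2.6}
$$

**Proposition 2.1** *For a regular system, the limits $\widetilde\gamma_H$ and $\gamma_H$ exist, and*

$$
\begin{aligned}\widetilde\gamma_H&=\tfrac12\Gamma(2H+1)\,\big[F^{2\beta}P+P(F')^{2\beta}\big],\\ \widetilde\gamma_H-\gamma_H&=\tfrac12\Gamma(2H+1)\,P\big[(F')^{2\beta}Q+QF^{2\beta}-2\sigma (F')^{\beta}QF^{\beta}\big]P .\end{aligned}\tag{2.7}
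$$

*Moreover, with $g(\tau)=G'e^{-F'\tau}\ell$ and with $x=P\ell$ in (2.4),*

$$
\ell'\widetilde\gamma_H\ell=\kappa\|D^\beta g\|^2,\qquad \ell'(\widetilde\gamma_H-\gamma_H)\ell=\kappa\big(\|D^\beta r\|^2-\|r_\beta\|^2\big),\qquad \|D^\beta r\|\le\|D^\beta g\| .\tag{2.8}
$$

*Proof.* The error $\varepsilon_t=X_t-\widetilde\pi_t$ satisfies

$$
d\varepsilon_t=(A-P_tC'C)\varepsilon_t\,dt+(B,-P_tC')\,dU_t .
$$

The drift matrix tends to the stable matrix $-F$, and $\dot P_t$ is bounded. So the error kernel of $\ell'\widetilde\pi_t$ and its derivative on $[0,t]$ are bounded by a decaying exponential, uniformly in $t$, and the kernel tends pointwise to $g$. Its transform therefore tends to $\hat g$ and is dominated by $c/(1+|s|)$. This proves the first equality in (2.8). The same limit is obtained with the constant gain $PC'$.

For the optimal filter, we substitute $\phi=CPz+\psi$ in (2.2). This is a one-to-one change of the function $\phi$, and we extend $\psi$ by zero beyond $t$. Then $\dot z=-F'z-C'\psi$ and

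$$
k=(g-T\psi)\mathbf 1_{[0,t]},
$$

where $T$ is the causal convolution operator with transfer function

$$
\Theta(s)=G'(s+F')^{-1}C'+\begin{pmatrix}0\\ I\end{pmatrix}.
$$

It commutes with $D^\beta$. We claim that $\ell'\gamma(t)\ell\to\kappa d^2$, where $d$ is the distance from $D^\beta g$ to $TL^2(\mathbb R_+)$.

For a fixed step function $\psi$, dominated convergence gives $\|D^\beta k\|\to\|D^\beta g-TD^\beta\psi\|$. By density, $\limsup\ell'\gamma(t)\ell\le\kappa d^2$.

Conversely, causality gives

$$
\|D^\beta k\|\ge\|D^\beta g-T\chi\|_{L^2[0,t]},\qquad \chi=\mathbf 1_{[0,t]}D^\beta\psi .
$$

We can write $T\chi=(B'y,\ \chi-CPy)$, where $y(0)=0$ and, for any matrix $K$,

$$
\dot y=(A+BK)'y-K'(B'y)+C'(\chi-CPy).
$$

Choosing $K$ so that $A+BK$ is stable, we obtain $\|\chi\|\le c\|T\chi\|_{L^2[0,t]}$ with $c$ independent of $t$. Hence the functions $\chi$ attached to near-minimizers in (2.3) are bounded in $L^2$. Take a weak limit $\chi_\infty$ along a sequence of times realizing the lower limit. For every $t_0$,

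$$
\liminf_{t\to\infty}\ell'\gamma(t)\ell\ge\kappa\|D^\beta g-T\chi_\infty\|^2_{L^2[0,t_0]} .
$$

Letting $t_0\to\infty$ proves the claim.

It remains to compute $d$. By (2.6),

$$
(F-s)^{-1}GG'(F'+s)^{-1}=P(F'+s)^{-1}+(F-s)^{-1}P,
$$

and it follows that

$$
\Theta(-s)'\Theta(s)=I,\qquad \Theta(-s)'\hat g(s)=C(F-s)^{-1}x=\hat r(-s).
$$

Thus $|\hat r|\le|\hat g|$ on the imaginary axis, which gives the inequality in (2.8). Also $T$ is an isometry, so $d^2=\|D^\beta g\|^2-\|T^*D^\beta g\|^2$. The transform of $T^*D^\beta g$ is the projection on $\mathbb H^2$ of

$$
s^\beta\hat r(-s)=C(s^\beta I-F^\beta)(F-s)^{-1}x+\hat r_\beta(-s).\tag{2.9}
$$

The first term on the right has only removable singularities in the right half-plane and belongs to $\mathbb H^2$. The second is orthogonal to $\mathbb H^2$. Therefore $\|T^*D^\beta g\|^2=\|D^\beta r\|^2-\|r_\beta\|^2$, which completes (2.8).

Finally, (2.7) follows from (2.8) and from (2.5), applied to both $(F,C,Q)$ and $(F',G',P)$. □

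For $n=1$, formulas (2.7) give back (1.3).

**Sums of exponentials.** Let $\mathcal E_n$ be the set of nonzero scalar functions $f(\tau)=Ce^{-F\tau}y$. Here $C$ is a real row vector, $y\in\mathbb R^n$, and $F$ is a real $n\times n$ matrix with spectrum in the open right half-plane. Clearly $\mathcal E_n\subset\mathcal E_{n+1}$. We set

$$
f^\sharp(\xi)=\int_0^\infty\tau^{-\frac12+i\xi}f(\tau)\,d\tau,\qquad \mu_f(d\xi)=\frac{|f^\sharp(\xi)|^2}{2\pi\|f\|^2}\,d\xi .
$$

By the Mellin–Plancherel theorem, $\mu_f$ is a probability measure, and it is symmetric because $f$ is real. Our extremal problem is

$$
S_n=\sup_{f\in\mathcal E_n}S(f),\qquad S(f)=\int\frac{\cosh^2\pi\xi}{\sigma^2+\sinh^2\pi\xi}\,\mu_f(d\xi).\tag{2.10}
$$

Observe that $1\le S(f)\le\sigma^{-2}$.

**Lemma 2.2** *If $C$ has a single row in (2.4), then either $r=r_\beta=0$, or $r_\beta\in\mathcal E_n$ and $\|D^\beta r\|^2=S(r_\beta)\,\|r_\beta\|^2$.*

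*Proof.* The function $M(\zeta)=CF^{-\zeta}x$ is entire. In vertical strips it is $O(e^{\vartheta|\operatorname{Im}\zeta|})$ for some $\vartheta<\pi/2$. The Mellin transform of $r_a$ is $\Gamma(\zeta)M(\zeta-a)$, so $r$ and $r_\beta$ vanish together. Parseval's formula gives

$$
\langle r,r_{2\beta}\rangle=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1/2}\frac{\pi}{\sin\pi\zeta}\,M(\zeta-2\beta)M(1-\zeta)\,d\zeta .
$$

We move the contour to $\zeta=\frac12+\beta+i\xi$ and use $|\Gamma(\frac12+i\xi)|^2=\pi/\cosh\pi\xi$. This yields

$$
\langle r,r_{2\beta}\rangle=\frac1{2\pi}\int\frac{\cosh\pi\xi}{\cos\pi(\beta+i\xi)}\,|r_\beta^\sharp(\xi)|^2\,d\xi .
$$

The real part of the fraction is $\sigma\cosh^2\pi\xi/(\sigma^2+\sinh^2\pi\xi)$, and we conclude by (2.5). □

## 3 Efficiency of the Kalman–Bucy filter

We begin with the dimension-free bound, which does not require regularity.

**Theorem 3.1** *For every system (1.1), every $H\in(0,1)$ and every $t\ge0$,*

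$$
\sin^2(\pi H)\,\widetilde\gamma(t)\le\gamma(t)\le\widetilde\gamma(t).
$$

*Proof.* Only the first inequality needs a proof. Let $k$ be the error kernel of $\ell'\widetilde\pi_t$, and let $k+m$ be any other kernel (2.2). Then $m$ has the form (2.2) with $z(0)=0$. By time invariance, so has $m(\cdot-\tau)\mathbf 1_{[0,t]}$ for each $\tau\ge0$. Since $k$ minimizes the $L^2$ norm, it is orthogonal to all these functions. Hence

$$
q(\tau)=\int k(u)'m(u+\tau)\,du
$$

vanishes for $\tau\le0$, and it obviously vanishes for $\tau\ge t$.

Its transform $\hat q(s)=\hat k(-s)'\hat m(s)$ is thus entire and bounded for $\operatorname{Re}s\ge0$. It is $O((1+|s|)^{-2})$ on the imaginary axis, and therefore on the whole right half-plane by the Phragmén–Lindelöf principle. As $|2\beta|<1$, Cauchy's theorem gives

$$
\int(i\omega)^{2\beta}\,\hat k(-i\omega)'\hat m(i\omega)\,d\omega=0 .
$$

Since $\operatorname{Re}(i\omega)^{2\beta}=\sigma|\omega|^{2\beta}$, we deduce that

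$$
\sigma\|D^\beta k\|^2=\operatorname{Re}\frac1{2\pi}\int(i\omega)^{2\beta}\,\hat k(-i\omega)'(\hat k+\hat m)(i\omega)\,d\omega\le\|D^\beta k\|\,\|D^\beta(k+m)\| .
$$

The result follows from (2.1) and (2.3). □

We turn to the dependence on the dimension. From now on, the constants in the symbols $O(\cdot)$ are absolute unless stated otherwise.

**Theorem 3.2** *Let $n\ge1$, $H\in(0,1)$, $\sigma=\sin\pi H$ and $N=n\sigma$. The worst-case efficiency over regular systems is $e_n(H)=1/S_n$. It is nonincreasing in $n$, it satisfies $e_n(H)=e_n(1-H)$, and $e_1(H)=\sigma$. Moreover:*

*(a) for all $n$ and $H$,*

$$
\max\Big\{\sigma^2,\ \frac{\sigma}{\sigma+n(1-\sigma)}\Big\}\le e_n(H)\le20\max\Big\{\sigma^2,\ \frac\sigma n\Big\};
$$

*(b) as $N\to0$,*

$$
e_n(H)=\frac{\sigma}{n}\Big(1+O\big(N\log\tfrac1N\big)\Big);
$$

*(c) as $N\to\infty$,*

$$
e_n(H)=\sin^2\pi H+\cos^2\pi H\,\frac{\log^2N}{n^2}\Big(1+O\Big(\frac{\log\log N}{\log N}\Big)\Big).
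$$

*In particular, the constant $\sin^2\pi H$ in Theorem 3.1 cannot be improved.*

*Proof.* Consider a regular system. Lemma 2.2, applied to each row of $C$, gives $\|D^\beta r\|^2\le S_n\|r_\beta\|^2$. Hence, by (2.8),

$$
\ell'(\widetilde\gamma_H-\gamma_H)\ell\le\kappa\,(1-S_n^{-1})\|D^\beta r\|^2\le(1-S_n^{-1})\,\ell'\widetilde\gamma_H\ell .
$$

Thus $e_n(H)\ge1/S_n$.

Conversely, let $f(\tau)=Ce^{-F\tau}y$ belong to $\mathcal E_n$. Let $\Sigma$ be the positive definite solution of $F'\Sigma+\Sigma F=I$. For $\epsilon>0$ we put

$$
P=(Q+\epsilon\Sigma)^{-1},\qquad A=PC'C-F,\qquad B=\sqrt\epsilon\,P,\qquad x=F^{-\beta}y,\qquad \ell=P^{-1}x .
$$

The system $(A,B,C)$ is regular, because $B$ is invertible and $A-PC'C$ is stable. Since $FP+PF'=PC'CP+BB'$, the matrix $P$ is its stabilizing Riccati solution.

The functions $r$ and $r_\beta=f$ do not depend on $\epsilon$. By (2.5),

$$
\|D^\beta g\|^2=\sigma^{-1}x'(Q+\epsilon\Sigma)F^{2\beta}x\longrightarrow\|D^\beta r\|^2\quad\text{as }\epsilon\to0 .
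$$

By (2.8) and Lemma 2.2, $\ell'\gamma_H\ell/\ell'\widetilde\gamma_H\ell\to1/S(f)$. Therefore $e_n(H)=1/S_n$.

The monotonicity and the symmetry are now clear from (2.10). The value of $e_1$ and assertions (a) and (b) follow from Theorem 4.1 below. Assertion (c) follows from Theorem 4.2 and identity (4.3), which gives $e_n(H)=\sigma^2/(1-\rho^2\Delta_n)$. □

**Remark 3.1** (*a*) The proof shows that the worst case is approached with a single observation channel and a weak signal noise. Additional sensors never bring the efficiency below $e_n(H)$.

(*b*) The theorem also measures the effect of using a wrong Hurst parameter in the stationary regime. By (2.9), the optimal stationary choice of $\psi$ has transform $\hat\psi_H(s)=\hat r(-s)-s^{-\beta}\hat r_\beta(-s)$. Suppose that $\hat\psi_{H_0}$ is used instead, with $|H-H_0|<\frac12$, and put $\beta_0=\frac12-H_0$. Splitting along the range of $\Theta(i\omega)$ and its orthogonal complement, we find that the stationary error variance is

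$$
\kappa\|s^\beta(\hat g-\Theta\hat\psi_{H_0})\|^2=\kappa\big(\|D^\beta g\|^2-\|D^\beta r\|^2+\|D^{\beta-\beta_0}r_{\beta_0}\|^2\big).
$$

Since $(r_{\beta_0})_{\beta-\beta_0}=r_\beta$, the preceding proof applies with $\beta-\beta_0$ in place of $\beta$ in Lemma 2.2. The worst stationary efficiency is then $e_n(\frac12+H-H_0)$, and its infimum over $n$ is $\cos^2\pi(H-H_0)$.

## 4 About an extremal problem for sums of exponentials

We keep the notation $N=n\sigma$. Our test functions are

$$
f(\tau)=\sum_{j=1}^nc_j\lambda_j^{1/2}e^{-\lambda_j\tau},\qquad\lambda_j=e^{jh},\quad h>0 .\tag{4.1}
$$

For them, (2.5) and Lemma 2.2 give

$$
S(f)=\frac1\sigma\,\frac{\sum_{j,k}c_jc_k\cosh(\beta(j-k)h)\operatorname{sech}((j-k)h/2)}{\sum_{j,k}c_jc_k\operatorname{sech}((j-k)h/2)} .\tag{4.2}
$$

**Theorem 4.1** *We have $S_1=1/\sigma$ and*

$$
\tfrac1{20}\min\{\sigma^{-2},\,n/\sigma\}\le S_n\le\min\{\sigma^{-2},\,1+n(\sigma^{-1}-1)\}.
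$$

*Moreover $S_n=(n/\sigma)\big(1+O(N\log\frac1N)\big)$ as $N\to0$.*

*Proof.* The value of $S_1$ is given by (4.2), and $S_n\le\sigma^{-2}$ was noted in Section 2. For the other upper bound we use the Carleman operator

$$
\mathcal Cf(\tau)=\frac1\pi\int_0^\infty\frac{f(u)}{\tau+u}\,du=\frac1\pi\int_0^\infty e^{-s\tau}\hat f(s)\,ds .
$$

It preserves positivity, commutes with dilations, and multiplies $f^\sharp$ by $\operatorname{sech}\pi\xi$. The weight in (2.10) equals $(1-\rho^2\operatorname{sech}^2\pi\xi)^{-1}$. So, for $\|f\|=1$,

$$
S(f)-1=\sum_{k\ge1}\rho^{2k}\|\mathcal C^kf\|^2 .
$$

Let $\lambda_1,\dots,\lambda_n$ now be the eigenvalues of the matrix $F$ defining $f$. Then $f$ is a linear combination of the orthonormal Takenaka–Malmquist functions $\varphi_1,\dots,\varphi_n$, given by

$$
\hat\varphi_j(s)=\frac{\sqrt{2\operatorname{Re}\lambda_j}}{s+\lambda_j}\prod_{i<j}\frac{s-\bar\lambda_i}{s+\lambda_i}.
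$$

For real $s>0$,

$$
|\hat\varphi_j(s)|\le\frac{\sqrt{2\operatorname{Re}\lambda_j}}{|s+\lambda_j|}\le\frac{\sqrt{2|\lambda_j|}}{s+|\lambda_j|}.
$$

The right-hand side is the transform of a unitary dilate of $\varphi(\tau)=\sqrt2e^{-\tau}$. Hence $\|\mathcal C^k\varphi_j\|\le\|\mathcal C^k\varphi\|$ for $k\ge1$. The Cauchy–Schwarz inequality gives $\|\mathcal C^kf\|^2\le n\|\mathcal C^k\varphi\|^2$, and therefore

$$
S(f)-1\le n(S(\varphi)-1)=n(\sigma^{-1}-1).
$$

In particular $S_n\le n/\sigma$.

For the lower bounds we take $c_j=1$ in (4.2). Since $\frac12-|\beta|\le\sigma/2$,

$$
\cosh(\beta x)\operatorname{sech}(x/2)\ge e^{-(\frac12-|\beta|)|x|}\ge e^{-\sigma|x|/2}.
$$

Using also $\operatorname{sech}x\le2e^{-|x|}$ for the off-diagonal terms of the denominator, we obtain

$$
S_n\ge\frac n\sigma\cdot\frac{e^{-Nh/2}}{1+4/(e^{h/2}-1)} .
$$

The choice $h=2\log(1/N)$ proves the last assertion. If $N\le1$, the choice $h=2$ gives $S_n\ge n/(10\sigma)$. If $N>1$, we apply this bound in dimension $\lfloor1/\sigma\rfloor$, which lies between $1/(2\sigma)$ and $n$, and get $S_n\ge1/(20\sigma^2)$. □

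To describe the regime $N\to\infty$, we set

$$
w(\xi)=\frac{\sinh^2\pi\xi}{\sigma^2+\sinh^2\pi\xi},\qquad \Delta(f)=\int w\,d\mu_f,\qquad \Delta_n=\inf_{f\in\mathcal E_n}\Delta(f).
$$

Then

$$
\sigma^2S_n=1-\rho^2\Delta_n .\tag{4.3}
$$

We shall use the elementary bounds

$$
\max\Big\{\tanh^2\pi\xi,\ \frac{\pi^2\xi^2}{\sigma^2+\pi^2\xi^2}\Big\}\le w(\xi)\le\min\Big\{1,\ \frac{\pi^2\xi^2}{\sigma^2}\Big\}.\tag{4.4}
$$

**Theorem 4.2** *Let $L=\log N$. As $N\to\infty$, uniformly in $\sigma\in(0,1]$,*

$$
\Delta_n=\frac{L^2}{N^2}\Big(1+O\Big(\frac{\log L}{L}\Big)\Big).
$$

*Proof. Upper bound.* In (4.1) we take $h=\pi^2/L$ and the Fejér–Korovkin coefficients $c_j=\sin\frac{\pi j}{n+1}$. Let $p(\theta)$ be the multiple of $|\sum c_je^{ij\theta}|^2$ whose integral over $[-\pi,\pi]$ is $1$. Parseval's formula, applied to the first and second differences of $(c_j)$ extended by zero, gives

$$
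\int_{-\pi}^\pi(2-2\cos\theta)\,p\,d\theta=2-2\cos\frac\pi{n+1},\qquad\int_{-\pi}^\pi(2-2\cos\theta)^2\,p\,d\theta=O(n^{-3}).
$$

Consequently

$$
m_2:=\int_{-\pi}^\pi\theta^2p\,d\theta=\frac{\pi^2}{n^{2}}\,(1+O(1/n)).
$$

We have $f^\sharp(\xi)=\Gamma(\frac12+i\xi)\sum c_je^{-ijh\xi}$. So, under $\mu_f$, the variable $\theta=h\xi$ has density $Z^{-1}\operatorname{sech}(\pi\theta/h)\,p(\theta)$ on $\mathbb R$, where

$$
Z\ge1-\frac{\pi^2m_2}{2h^2}=1-O(L^2/n^2).
$$

By (4.4), the region $|\theta|\le\pi$ contributes to $Z\Delta(f)$ at most

$$
\frac{\pi^2m_2}{\sigma^2h^2}=\frac{L^2}{N^2}\,(1+O(1/n)).
$$

By the periodicity of $p$, the region $|\theta|>\pi$ contributes at most

$$
c\int_{-\pi}^\pi e^{-\pi(2\pi-|\theta|)/h}p\,d\theta\le c\Big(e^{-2\pi^2/h}+e^{-\pi^2/h}\,\frac{m_2}{h^2}\Big)=O(N^{-2}).
$$

Here we split the integral at $|\theta|=h$, applied Chebyshev's inequality and used $n\ge N$. Thus $\Delta_n\le(L/N)^2(1+O(L^{-2}))$.

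*Lower bound.* Let $f\in\mathcal E_n$ with $\|f\|=1$. We may assume that $\Delta(f)\le\delta^2$, where $\delta=2L/N$. The idea is to attach to $f$ a slowly varying function which has little room to spread, because $\hat f$ is rational.

Consider the Hartley transform

$$
R(\omega)=\int_0^\infty f(\tau)(\cos\omega\tau+\sin\omega\tau)\,d\tau=\operatorname{Re}\big[(1+i)\hat f(i\omega)\big]=\frac{\Pi(\omega)}{|\det(F+i\omega)|^2}.
$$

The denominator is even, and $\Pi$ is a nonzero polynomial of degree at most $2n-1$. Define real functions $u$ and $v$ on $\mathbb R$ by

$$
u(y)=\sqrt{\frac{\omega}{2\sigma}}\,R(\omega),\qquad v(y)=\sqrt{\frac{\omega}{2\sigma}}\,R(-\omega),\qquad\omega=e^{\pi y/\sigma}.
$$

We first derive a constraint from rationality. For $\lambda\in\mathbb C\setminus\{0\}$ and $\omega>0$, the quantity $\big|\log|\frac{\omega-\lambda}{\omega+\lambda}|\big|$ does not decrease when $\lambda$ is replaced by $|\lambda|$. This gives Newman's bound

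$$
\int_0^\infty\Big|\log\Big|\frac{\omega-\lambda}{\omega+\lambda}\Big|\Big|\frac{d\omega}\omega\le\int_0^\infty\log\Big|\frac{\omega+1}{\omega-1}\Big|\frac{d\omega}\omega=\frac{\pi^2}2 .
$$

Summing over the zeros of $\Pi$, we get $\int\big|\log|u/v|\big|\,dy\le\pi N$. Hence

$$
\operatorname{meas}\{|u|>\Lambda|v|\}\le\frac{\pi N}{\log\Lambda}\qquad\text{for all }\Lambda>1 .\tag{4.5}
$$

Next we use the smallness of $\Delta(f)$. At $\zeta=\frac12+i\xi$, the classical formulas for cosine and sine transforms show that the Mellin transform of $R(\pm\omega)$ is

$$
\Gamma(\zeta)\Big(\cos\frac{\pi\zeta}2\pm\sin\frac{\pi\zeta}2\Big)f^\sharp(-\xi).
$$

Its squared modulus is $\pi(1\pm\operatorname{sech}\pi\xi)|f^\sharp(\xi)|^2$. Let $\mathcal F$ denote the Fourier transform in $y$. It follows that the measures $|\mathcal Fu(\eta)|^2d\eta/2\pi$ and $|\mathcal Fv(\eta)|^2d\eta/2\pi$ are the images under $\eta=\pi\xi/\sigma$ of

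$$
\tfrac12(1+\operatorname{sech}\pi\xi)\,\mu_f(d\xi)\qquad\text{and}\qquad\tfrac12(1-\operatorname{sech}\pi\xi)\,\mu_f(d\xi).
$$

Since $1-\operatorname{sech}\pi\xi\le\tanh^2\pi\xi$, (4.4) gives $\|v\|\le\delta$, and so $\|u\|\ge1-\delta$. Define $u_0$ by $\mathcal Fu_0=\mathcal Fu/(1+\eta^2)$. Again by (4.4),

$$
\|u-u_0\|^2+\|\dot u_0\|^2=\frac1{2\pi}\int\frac{\eta^2}{1+\eta^2}|\mathcal Fu|^2d\eta\le\Delta(f)\le\delta^2 .\tag{4.6}
$$

Now put $a=N^{-1/2}L^{-1}$ and $b=N^{-3/2}L^2$, and let $E$ be the open set $\{|u_0|>a\}$. At each point of $E$, at least one of the following holds:

$$
|u-u_0|>a/2,\qquad |v|>b,\qquad |u|>\frac a{2b}|v| .
$$

By Chebyshev's inequality and (4.5),

$$
\operatorname{meas}E\le\frac{4\delta^2}{a^2}+\frac{\delta^2}{b^2}+\frac{\pi N}{\log(N/(2L^3))}=\frac{\pi N}{L}\Big(1+O\Big(\frac{\log L}L\Big)\Big).\tag{4.7}
$$

On the set $\{|u|\le2|v|\}$, the $L^2$ norm of $u_0$ is at most $\|u-u_0\|+2\|v\|\le3\delta$. By (4.5), the complement of this set has measure at most $\pi N/\log2$. Hence

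$$
\|\min(|u_0|,a)\|\le3\delta+a\sqrt{\pi N/\log2}=O(1/L).
$$

The function $u_1=(|u_0|-a)_+$ therefore satisfies $\|u_1\|\ge1-O(1/L)$. It vanishes outside $E$, and $|\dot u_1|\le|\dot u_0|$. Wirtinger's inequality on each component interval of $E$, together with (4.6), yields

$$
1-O(1/L)\le\|u_1\|\le\frac{\operatorname{meas}E}{\pi}\,\|\dot u_0\|\le\frac{\operatorname{meas}E}{\pi}\sqrt{\Delta(f)} .
$$

In view of (4.7), $\sqrt{\Delta(f)}\ge(L/N)\big(1-O(\log L/L)\big)$. □

PARTICULAR CASE 4.1 Taking $n=2$ and $c_1=c_2=1$ in (4.2), we get for every $h>0$

$$
e_2(H)\le\sin\pi H\;\frac{\cosh(h/2)+1}{\cosh(h/2)+\cosh\beta h}.
$$

Thus $e_2(H)<e_1(H)$ whenever $H\ne\frac12$. For $H=\frac34$, the choice $\cosh(h/4)=2$ gives $e_2\le\frac89e_1$.

## 5 Concluding comments

In the model (1.1), the Kalman–Bucy filter requires no knowledge of $H$ and stays within a factor $\sin^{-2}\pi H$ of the optimal error covariance. In the steady state, its worst loss factor grows linearly with the dimension, up to absolute constants, until $n$ is of order $1/\sin\pi H$, and then it saturates.

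The proofs use the time invariance of the system, the known initial state and the equality of the Hurst parameters. We make no claim without these assumptions. Two questions remain open within the model: the sharp finite-time constant in a given dimension, and the exact behaviour of $e_n(H)/\sin^2\pi H$ when $n\to\infty$ and $n\sin\pi H$ has a finite positive limit.

## References

[1] Afterman, D., Chigansky, P., Kleptsyna, M. and Marushkevych, D. (2022). Linear filtering with fractional noises: large time and small noise limits, *SIAM J. Control Optim.*, 60; arXiv:1911.10062.

[2] Chigansky, P. and Kleptsyna, M. (2024). Asymptotic analysis in problems with fractional processes, arXiv:2409.09377.

[3] Gohberg, I. and Krupnik, N. (1992). *One-Dimensional Linear Singular Integral Equations*, Vols. I–II, Birkhäuser, Basel.

[4] Helson, H. and Szegő, G. (1960). A problem in prediction theory, *Ann. Mat. Pura Appl.*, 51, 107-138.

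[5] Kato, T. (1961). Fractional powers of dissipative operators, *J. Math. Soc. Japan*, 13, 246-274.

[6] Kleptsyna, M. L. and Le Breton, A. (2001). Optimal linear filtering of general multidimensional Gaussian processes and its application to Laplace transforms of quadratic functionals, *J. Appl. Math. Stochastic Anal.*, 14, 215-226.

[7] Kleptsyna, M. L. and Le Breton, A. (2002). Extension of the Kalman-Bucy filter to elementary linear systems with fractional Brownian noises, *Stat. Inference Stoch. Process.*, 5, 249-271.

[8] Kleptsyna, M. L., Le Breton, A. and Viot, M. (2004). Asymptotically optimal filtering in linear systems with fractional Brownian noises, *SORT*, 28 (2), 177-190.

[9] Kwakernaak, H. and Sivan, R. (1972). *Linear Optimal Control Systems*, Wiley, New York.

[10] McLean, W. (2016). Exponential sum approximations for $t^{-\beta}$, arXiv:1606.00123.

[11] Newman, D. J. (1964). Rational approximation to $|x|$, *Michigan Math. J.*, 11, 11-14.

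[12] Pipiras, V. and Taqqu, M. S. (2000). Integration questions related to fractional Brownian motion, *Probab. Theory Related Fields*, 118, 251-291.

[13] Samarov, A. and Taqqu, M. S. (1988). On the efficiency of the sample mean in long-memory noise, *J. Time Ser. Anal.*, 9, 191-200.

[14] Yajima, Y. (1991). Asymptotic properties of the LSE in a regression model with long-memory stationary errors, *Ann. Statist.*, 19, 158-177.
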